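# Near-Optimal Online Algorithms for Bandwidth Contracts with Committed Rates

Claude

*Autonomous unpublished manuscript*

**Abstract—** A Content Delivery Network (CDN) must divide its traffic online among Internet Service Providers (ISPs) that bill for average (AVG) or maximum (MAX) usage. Adler, Sitaraman and Venkataramani showed that the optimal randomized competitive ratio is $e/(e-1)$ when no contract has a prepaid Committed Information Rate (CIR), and they asked for near-optimal online algorithms for contracts with CIR. We give such algorithms, assuming that traffic is arbitrarily splittable and that the bill includes the prepaid fees. Our bounds depend only on the *premium* $\rho$, the value of the AVG commitments at overage prices divided by the total prepaid fee. First, we show that the optimal ratio remains exactly $e/(e-1)$ for $\rho\le e^{-1/e}\approx0.692$, and is below $1.72$ for $\rho\le1$. Next, we show that for AVG contracts alone the optimal ratio is $(1+o(1))\sqrt{\rho/2}$ as $\rho\to\infty$. Finally, for any mix of AVG and MAX contracts we achieve $(1+o(1))\sqrt\rho$, which is asymptotically within a factor $\sqrt2$ of optimal. The upper bounds are attained deterministically, and the lower bounds hold for randomized algorithms.

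## I. Introduction

A CDN buys bandwidth from many ISPs and decides every few minutes how much of its traffic each of them should carry. The price of a decision becomes known only at the end of the month, since it depends on traffic that has not yet arrived. In the simplest contracts the uncertainty comes from peak charges: it pays to raise the peak on a link only if the new level will be used often enough.

Many contracts also contain a commitment. The CDN pays in advance for a certain amount of traffic, usually at a discount, and pays an overage price for anything beyond it. This creates a second kind of uncertainty. A prepaid quota that is never used is wasted. On the other hand, a quota spent on traffic that had a cheap alternative is missing when a later surge has none. Capacities tie the ISPs together, because a surge can be served only by many of them at once. This paper determines, up to a constant factor, how much an online algorithm must lose to these effects.

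### A. Prior Work

The model is due to Adler, Sitaraman and Venkataramani [1]; a journal version appeared as [2]. For AVG and MAX contracts without CIR, the main result of [1] is a deterministic ratio of 2 and a randomized ratio of $e/(e-1)$, with matching lower bounds from ski rental [3]. For contracts with CIR, that paper gives an offline algorithm and poses the online problem as open. Later work on commitments includes offline optimization from traffic forecasts [4]. We know of no earlier competitive algorithm for AVG and MAX contracts with CIR.

We use several known ideas. Treating each horizontal layer of demand as a ski rental instance appears in the work of Zhang et al. on peak-aware energy scheduling [5]. Prices that grow exponentially with the fraction of a budget spent are standard in online allocation [6].

An AVG contract with CIR resembles a battery with a power limit. Discharging a fleet of batteries in order of remaining running time minimizes unserved demand without knowledge of the future [7], [8]; see [9] for the history. This settles the case of AVG contracts that all have the same overage price, and Lemma 7 below is an application of that result. Our main difficulty is that the prices differ.

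Square-root ratios are familiar from online search [10], [11], storage management [12], [13], and peak-aware one-way trading [14]. Those ratios grow with the spread between the highest and lowest price. Ours do not depend on the spread of prices across ISPs. The sequence of falling prices in our lower bound is borrowed from $k$-min search [11].

### B. Our Contributions

Let $R(\rho)$ be the best competitive ratio achievable for AVG and MAX contracts with premium at most $\rho$, and let $R_{Avg}(\rho)$ be the same for AVG contracts alone. Section I-C gives the definitions. For splittable traffic, and with the prepaid fees counted in the bill, we prove the following.

- In Section III-A we show that $R(\rho)=e/(e-1)$ for $\rho\le e^{-1/e}$, and that $R(1)<1.72$. The case $\rho=0$ contains the setting of [1]. The case $\rho=1$ covers all contracts whose committed and overage rates are equal. Commitments on MAX contracts may be arbitrary.
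- In Section III-B we show that
$$(1-o(1))\sqrt{\rho/2}\ \le\ R_{Avg}(\rho)\ \le\ 1+\sqrt{\rho/2}.$$
The upper bound holds for every $\rho>0$, and $o(1)$ refers to $\rho\to\infty$.
- In Section III-C we show that, for every $\rho>0$,
$$R(\rho)\le\Big(1+\sqrt{1+\sqrt\rho}\Big)^2 .$$

Together these give $R(\rho)=\Theta(1+\sqrt\rho)$. The upper bounds are independent of the number of ISPs, their capacities, and the length of the billing period.

The main new technique is in Section III-B. We peel off the ISPs from the most expensive downwards. Each one shares its traffic with a virtual fleet of batteries that stands in for all the cheaper ISPs, and is protected by an allowance of overage on a much cheaper ISP.

### C. Problem Description

*1) Network Contracts:* The billing period has $M$ buckets. There are $n$ AVG ISPs. ISP $j$ can carry at most $P_j>0$ in a bucket, and has a *quota* $B_j\ge0$ and a *price* $c_j>0$. If it carries total volume $L_j$, its *overage* is $(L_j-B_j)^+$, for which it charges $c_j(L_j-B_j)^+$. In the notation of [1], $B_j=M\cdot CIR_j$ and $c_j=C_j/M$. We order the ISPs so that $c_1\le\dots\le c_n$, and put
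$$Q_j=P_1+\dots+P_j,\qquad Q_0=0,\qquad W=\sum_jc_jB_j .$$

Each MAX ISP has a capacity, and charges its unit cost times the amount by which its peak traffic exceeds its CIR. Let $H$ be the total capacity of the MAX ISPs.

The sum of all these charges is the *overage cost*. The *bill* is the overage cost plus the total prepaid fee $F\ge0$. The contracts have *premium at most $\rho$* if $W\le\rho F$. This holds in particular if no AVG overage rate exceeds $\rho$ times the corresponding committed rate.

*2) The Bandwidth Cost Minimization Problem:* In bucket $t$ a demand $b_t\in[0,H+Q_n]$ arrives. An online algorithm knows the contracts and $M$, and must split $b_t$ among the ISPs, in real amounts, before it sees $b_{t+1}$. We write $ALG$ for its overage cost and $OPT$ for the least overage cost of an offline routing.

The algorithm is *$r$-competitive* if $F+\mathbb E[ALG]\le r(F+OPT)$ for every fixed demand sequence. No additive constant is allowed. The quantity $R(\rho)$ is the infimum of those $r$ for which an $r$-competitive algorithm exists for every $M$ and all contracts with premium at most $\rho$.

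The fee $F$ does not affect offline optimization, and [1] sets it to zero. Online it cannot be ignored, since our lower bound is unbounded as $\rho\to\infty$. All our upper bounds are first proved in the form $ALG\le\alpha\,OPT+\gamma W$, which does not mention $F$.

## II. The Offline Solution

We collect the facts about offline routings that we need. As in [1], the *Max-Threshold* of a routing is the sum of the peaks of the MAX ISPs.

Let $g(h)$ be the least overage cost of peaks that sum to $h\in[0,H]$. It is attained by taking MAX capacity in order of marginal price. Hence $g$ is convex, piecewise linear and nondecreasing, $g(0)=0$, and the optimal peaks grow with $h$. An online algorithm can therefore choose thresholds $h_1\le h_2\le\cdots$, send $\min\{b_t,h_t\}$ through the MAX ISPs, and pay them at most $g(h_M)$.

Let $OPT_{Avg}(b)$ be the least overage cost of routing $b$ through the AVG ISPs alone, or $\infty$ if this is impossible. It is nondecreasing in each $b_t$.

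**Lemma 1:** $OPT=\min_{0\le h\le H}\{g(h)+OPT_{Avg}((b-h)^+)\}$.

*Proof:* Each term is achievable. A routing with Max-Threshold $h$ pays at least $g(h)$ to the MAX ISPs, and leaves at least $(b_t-h)^+$ to the AVG ISPs in bucket $t$. □

For a set $E$ of buckets, write $b(E)=\sum_{t\in E}b_t$. For $0\le l\le j\le n$ and $0\le q\le Q_n$, define
$$G_j(s)=\min\{B_j,sP_j\},\qquad G_{l,j}(s)=sQ_l+\sum_{l<i\le j}G_i(s),$$
$$\ell(q)=\sum_jc_j\min\{P_j,(q-Q_{j-1})^+\}.$$
Thus $G_{l,j}(s)$ is what ISPs $1,\dots,j$ can carry in $s$ buckets if only the first $l$ may exceed their quotas. The quantity $\ell(q)$ is the least cost of routing $q$ in one bucket when quotas are ignored.

**Lemma 2:** Consider an optimal routing of $b$ through the AVG ISPs alone, with overages $O^*_i$. Then

(a) $\sum_t\ell(b_t)\le OPT_{Avg}(b)+W$;

(b) $b(E)\le G_{l,j}(|E|)+\sum_{i>j}B_i+\sum_{i>l}O^*_i$ for all $E$ and all $l\le j$.

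*Proof:* ISP $i$ carries at most $B_i+O_i^*$ in total, which gives (a). During $E$ it also carries at most $|E|P_i$, and hence at most $G_i(|E|)+O_i^*$. For (b), use the bound $|E|P_i$ for $i\le l$, the bound $G_i(|E|)+O_i^*$ for $l<i\le j$, and the bound $B_i+O^*_i$ for $i>j$. □

## III. Online Algorithms

We begin with two standard observations.

**Lemma 3:** (a) For every randomized online algorithm there is a deterministic one whose cost on each input is at most the expected cost of the former.

(b) If $\mathbb E[ALG]\le\alpha\,OPT+\gamma W$ on all inputs and the premium is at most $\rho$, then the algorithm is $\max\{\alpha,1+\gamma\rho\}$-competitive.

*Proof:* For (a), route in each bucket the expectation of the randomized assignment. This is feasible and online, and the cost is a convex function of the routing. For (b), note that $F+\gamma W\le(1+\gamma\rho)F$. □

The deterministic lower bound of 2 in [1] uses an indivisible unit of traffic, so it does not conflict with (a).

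### A. Optimal Online Algorithm for Small Premiums

Fix $\alpha>1$ and let $\beta=\alpha\ln\frac{\alpha}{\alpha-1}$. We first describe how to choose the Max-Threshold if the AVG ISPs have arbitrary linear prices $\pi(t)\in\mathbb R^n_{\ge0}$ in bucket $t$.

For $0<v\le Q_n$, let $\kappa(\pi,v)$ be the marginal price of the $v$-th unit when the cheapest ISPs are filled first:
$$\kappa(\pi,v)=\min\Big\{\max_{j\in S}\pi_j:\ \sum_{j\in S}P_j\ge v\Big\}.$$
This is continuous in $\pi$. Put $\kappa=0$ for $v\le0$ and $\kappa=\infty$ for $v>Q_n$. The *rent* of layer $x$ in bucket $t$ is $r_t(x)=\kappa(\pi(t),b_t-x)$, which is nonincreasing in $x$. The least cost of routing $(b_t-h)^+$ at prices $\pi(t)$ is
$$f_t(h)=\int_h^\infty r_t(x)\,dx .$$

Let $S_t(x)=\sum_{s\le t}r_s(x)$ and $\Phi(z)=\min\{1,(\alpha-1)(e^z-1)\}$. Define
$$\varphi_t(x)=\Phi\big(S_t(x)/g'(x)\big),\qquad h_t=\int_0^H\varphi_t(x)\,dx,\tag{1}$$
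where $\varphi_t(x)=1$ if $g'(x)=0$ or $S_t(x)=\infty$. Then $h_t$ is nondecreasing in $t$, and $(b_t-Q_n)^+\le h_t\le H$.

**Lemma 4:** For every $h^*\in[0,H]$,
$$g(h_M)+\sum_tf_t(h_t)\le\beta g(h^*)+\alpha\sum_tf_t(h^*).$$

*Proof:* We use the convention $0\cdot\infty=0$. Since $0\le\varphi_t\le1$, $g'$ is nondecreasing and $r_t$ is nonincreasing,
$$g(h_M)\le\int_0^Hg'\varphi_M,\qquad f_t(h_t)\le f_t(H)+\int_0^Hr_t(1-\varphi_t).$$
Fix a layer with $g'>0$, and let $z=S_M/g'$. The function $\Phi$ is nondecreasing. It satisfies $\Phi'+1-\Phi=\alpha$ until it reaches 1, which happens at $\beta/\alpha$. Therefore
$$g'\varphi_M+\sum_tr_t(1-\varphi_t)\le g'\cdot\Big(\Phi(z)+\int_0^z(1-\Phi)\Big)=\min\{\alpha S_M,\beta g'\}.$$
For a layer with $g'=0$ the left side is zero. Now integrate over the layers, using the bound $\beta g'$ below $h^*$ and the bound $\alpha S_M$ above it, and add $\sum_tf_t(H)\le\alpha\sum_tf_t(H)$. □

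We now specify the prices. When ISP $j$ has carried volume $L$, its price is
$$p_j(L)=c_j\min\{1,e^{(L/B_j-1)/\alpha}\},$$
with $p_j\equiv c_j$ if $B_j=0$. Let $L_j$ be its volume before bucket $t$. In that bucket, algorithm $A_{Price}$ does the following:

1) It considers pouring traffic continuously into the non-full AVG ISPs of lowest current price. If some of these have reached their constant price, the one of lowest index takes the traffic. Otherwise they share it so that their prices stay equal. Let $y(q)$ be the assignment after an amount $q\le Q_n$ has been poured.
2) For $h\in[(b_t-Q_n)^+,H]$, it defines $\hat h$ as the value given by (1) for the prices $\pi_j(t)=p_j\big(L_j+y_j((b_t-h)^+)\big)$.
3) It chooses the least $h$ with $\hat h=h$, fixes $\pi(t)$ accordingly, and routes $y((b_t-h)^+)$ through the AVG ISPs. The rest goes through the MAX ISPs.

The assignment $y(q)$ is continuous in $q$. By dominated convergence, $h\mapsto\hat h$ is a continuous map of a closed interval into itself, so Step 3 is well defined. Also, $y(q)$ is a cheapest routing of $q$ at the prices it ends with, since no ISP that was used is dearer than one that is not full. Its cost at prices $\pi(t)$ is therefore $f_t(h_t)$.

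**Theorem 5:** For AVG and MAX contracts with CIR and every $\alpha>1$, the deterministic algorithm $A_{Price}$ satisfies
$$ALG\le\max\{\alpha,\beta\}\,OPT+\alpha e^{-1/\alpha}W.$$
Consequently $R(\rho)\le e/(e-1)$ for $\rho\le e^{-1/e}$, and $R(1)<1.72$.

*Proof:* Let $L_j$ now denote the final volumes of the algorithm. Let $h^*$ and $L_j^*$ be the Max-Threshold and volumes of an optimal routing. Prices only rise, and $\pi(t)$ is evaluated at the end of bucket $t$. Hence
$$\sum_tf_t(h_t)\ge\sum_j\int_0^{L_j}p_j,\qquad\sum_tf_t(h^*)\le\sum_jp_j(L_j)L_j^*.$$
Direct integration gives
$$\int_0^{L}p_j=c_j(L-B_j)^++\alpha B_j\big(p_j(L)-c_je^{-1/\alpha}\big).$$
Combining these facts with Lemma 4,
$$ALG\le g(h_M)+\sum_jc_j(L_j-B_j)^+\le\beta g(h^*)+\alpha\sum_jp_j(L_j)(L_j^*-B_j)+\alpha e^{-1/\alpha}W .$$
The first claim follows because $0\le p_j\le c_j$.

For $\alpha=e/(e-1)$ we have $\beta=\alpha$, and $1+\rho\alpha e^{-1/\alpha}\le\alpha$ is equivalent to $\rho\le e^{-1/e}$. For $\alpha=1.44$ we have $\beta<1.708$ and $\alpha e^{-1/\alpha}<0.7191$. Apply Lemma 3(b). □

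**Theorem 6:** $R(\rho)\ge e/(e-1)$ for every $\rho\ge0$. Thus $A_{Price}$ is optimal for $\rho\le e^{-1/e}$.

*Proof:* We check that the reduction of [1] survives splitting. Take one MAX ISP of unit cost $p$ and one AVG ISP of price 1, both with capacity 1 and no CIR, and let $F=0$. The demand is 1 on each day of skiing and 0 afterwards.

By Lemma 3(a), consider a deterministic algorithm, and let $h_t$ be its peak MAX traffic up to time $t$. A skier who buys as soon as $h_t$ exceeds a uniform random number in $[0,1]$ has expected cost at most that of the algorithm. The optimal randomized ratio for ski rental with seasons of at most $M$ days, $M\ge p$, tends to $e/(e-1)$ as $p\to\infty$ [3]. □

### B. Asymptotically Optimal Online Algorithm for AVG Contracts

The ratio given by Theorem 5 grows linearly in $\rho$. To reach $\sqrt\rho$ we use a different method. In this subsection there are no MAX ISPs.

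A *supply curve* is a concave nondecreasing function $\Gamma$ on $\{0,\dots,M\}$ with $\Gamma(0)=0$. The *excess* of a sequence $b$ over $\Gamma$ is
$$\operatorname{exc}(b,\Gamma)=\max_E\{b(E)-\Gamma(|E|)\}\ \ge0 .$$
The next lemma splits traffic between one ISP and a supply curve. The rule it uses, and the bound on total shortage in its proof, are those of [7], [8]. We include a proof for completeness.

**Lemma 7:** Consider an ISP with capacity $P$ and quota $B$, and put $G(s)=\min\{B,sP\}$. Let $\Gamma$ be a supply curve with $\Gamma(1)\le Q$. There is an online rule that splits each demand $b_t\le P+Q$ into $y_t\in[0,P]$ for the ISP and a remainder $b'_t\in[0,Q]$, such that

(a) the overage of the ISP grows by at most $(b_t-Q)^+$ in bucket $t$;

(b) its final overage $O$ satisfies $O+\operatorname{exc}(b',\Gamma)\le\operatorname{exc}(b,\Gamma+G)$.

*Proof:* Let $\delta_0=Q$, $\delta_v=\Gamma(v)-\Gamma(v-1)$ for $1\le v\le M$, and $\delta_{M+1}=0$. For $0\le v\le M$, create a virtual link with capacity $\delta_v-\delta_{v+1}$ and quota $v(\delta_v-\delta_{v+1})$. Discard links of capacity zero. The virtual capacities sum to $Q$, and
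$$\sum_v(\delta_v-\delta_{v+1})\min\{v,s\}=\Gamma(s).$$
The real ISP is one more link.

Let $\tau$ denote the remaining quota of a link divided by its capacity. For a level $\theta\ge0$, let each link carry the fraction $\min\{1,(\tau-\theta)^+\}$ of its capacity, out of its quota. If some $\theta$ makes the total equal to $b_t$, use that level. Otherwise use $\theta=0$ and call the unserved amount the *shortage*. Place the shortage on idle capacity, using the real ISP last. Let $b_t'$ be the total on the virtual links.

A link with idle capacity in a shortage bucket has exhausted its quota, so the overage of each link is exactly the shortage placed on it. The real ISP receives shortage only when $b'_t=Q$. This proves (a).

Let $U$ be the total shortage. For every $E$ we have $b'(E)\le\Gamma(|E|)+U-O$. To prove (b) it therefore suffices to show that $U\le\operatorname{exc}(b,\Gamma+G)$, and we may assume $U>0$.

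Let $t^*$ be the last bucket with a shortage, and let $S$ be the set of links with $\tau=0$ after it. Each bucket applies the same nondecreasing map to all the values $\tau$. Hence, at every time up to the end of bucket $t^*$, each link outside $S$ has a strictly larger $\tau$ than each link in $S$.

Let $E$ be the set of buckets up to $t^*$ in which there is a shortage or a link of $S$ uses quota. We claim that in such a bucket every link outside $S$ ends with $\tau>\theta$. In a shortage bucket this holds because $\theta=0$. In the other case, the link of $S$ that used quota ends with $\tau\ge\theta$, and the strict order proves the claim.

A link that ends with $\tau>\theta$ has run at full capacity out of its quota. So $b(E)$ equals $U$, plus all the quotas in $S$, plus $|E|$ times the capacity outside $S$. This is at least $U+\Gamma(|E|)+G(|E|)$. □

Fix $u\in(0,1)$. Let $k(j)$ be the number of ISPs with price at most $uc_j$. Then $k(j)<j$, and $k$ is nondecreasing. Define *allowances* for $j=n,\dots,1$, and their suffix sums for $l=0,\dots,n$, by
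$$w_j=\sum_{i:\,k(i)=j}(B_i+w_i),\qquad T_l=\sum_{i>l}w_i .$$
In words, ISP $i$ passes a copy of its quota and its allowance to the dearest ISP that is cheaper by a factor of at least $1/u$. Define
$$\Gamma_j(s)=\min_{k(j)\le l\le j-1}\big\{G_{l,j-1}(s)+T_l-T_{j-1}\big\}.\tag{2}$$
This is a minimum of nonnegative concave nondecreasing functions. The term $l=j-1$ equals $sQ_{j-1}$, so $\Gamma_j$ is a supply curve with $\Gamma_j(1)\le Q_{j-1}$.

In bucket $t$, algorithm $A_u$ does the following:

1) It sets $b_t^{(n)}=b_t$.
2) For $j=n,\dots,1$, it applies the rule of Lemma 7 to $b_t^{(j)}$, with ISP $j$, the curve $\Gamma_j$, and $Q=Q_{j-1}$. It calls the remainder $b_t^{(j-1)}$.

Each $j$ keeps its own virtual links from bucket to bucket. By induction $b_t^{(j)}\le\min\{b_t,Q_j\}$, so all the traffic is routed. By Lemma 7(a),
$$\text{the overage of ISP $j$ grows by at most }\min\{P_j,(b_t-Q_{j-1})^+\}\text{ in bucket }t.\tag{3}$$

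**Lemma 8:** (a) $\sum_jc_jw_j\le\frac{u}{1-u}W$.

(b) If $j=n$, or if $j<n$ and $l<k(j+1)$, then $T_l\ge T_j+\sum_{i>j}B_i$.

*Proof:* Since $c_{k(i)}\le uc_i$ whenever $k(i)\ge1$, we have $\sum_jc_jw_j\le u\sum_ic_i(B_i+w_i)$. This gives (a).

Part (b) is trivial for $j=n$. Otherwise, $T_l=\sum_{i:\,k(i)>l}(B_i+w_i)$, and this sum includes every $i>j$. □

Fix an input $b$ and an optimal routing with overages $O_i^*$. Let $O_j$ be the overages of $A_u$, and define
$$D(x)=\sum_{i:\,c_i>x}O^*_i,\qquad\Lambda_j=\sum_t(b_t-Q_j)^+,\qquad d_j=\big(D(uc_j)-\Lambda_j\big)^+ .$$
Note that $\int_0^\infty D=OPT$, and that neither $D$ nor $\Lambda_j$ depends on $u$. Summing (3) over $t$ gives
$$O_j\le\Lambda_{j-1}-\Lambda_j.\tag{4}$$
Put $X_n=0$, and $X_j=\operatorname{exc}(b^{(j)},\Gamma_{j+1})$ for $0\le j<n$.

**Lemma 9:** For $1\le j\le n$, $\;O_j+X_{j-1}\le w_j+\max\{X_j,d_j\}$.

*Proof:* By Lemma 7(b), definition (2), and the identity $T_{j-1}=T_j+w_j$,
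$$O_j+X_{j-1}\le w_j+\max_{k(j)\le l\le j-1}\big\{\operatorname{exc}(b^{(j)},G_{l,j})-T_l+T_j\big\}.$$
We bound each term of the maximum.

*Case 1: $j<n$ and $l\ge k(j+1)$.* By (2), $\Gamma_{j+1}\le G_{l,j}+T_l-T_j$. So the term is at most $X_j$.

*Case 2: $j=n$ or $l<k(j+1)$.* Given a set $E$, let $E'=E\cup\{t:b_t>Q_j\}$. Each added bucket has $\min\{b_t,Q_j\}=Q_j$, and the increments of $G_{l,j}$ are at most $Q_j$. Therefore
$$\begin{aligned}
b^{(j)}(E)-G_{l,j}(|E|)&\le\sum_{t\in E'}\min\{b_t,Q_j\}-G_{l,j}(|E'|)\\
&=b(E')-\Lambda_j-G_{l,j}(|E'|)\\
&\le\sum_{i>j}B_i+D(uc_j)-\Lambda_j .
\end{aligned}$$
The last step uses Lemma 2(b) and $l\ge k(j)$. By Lemma 8(b), the term is at most $D(uc_j)-\Lambda_j\le d_j$. □

For $x\ge0$, let $N_j(x)$ be the length of $[\Lambda_j,\Lambda_{j-1}]\cap[0,D(x)]$.

**Lemma 10:** The overage cost of $A_u$ is at most $\frac{u}{1-u}W+\sum_jc_jN_j(uc_j)$.

*Proof:* We show by downward induction on $j$ that
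$$\sum_{m\ge j}O_m\le\sum_{m\ge j}\big(w_m+N_m(uc_m)\big).\tag{5}$$
This is trivial for $j=n+1$. For $j\le n$, let $i\ge j$ be the least index with $X_i\le d_i$. It exists because $X_n=0$.

Summing Lemma 9 over $m=j,\dots,i$ and using $X_{j-1}\ge0$, we obtain $\sum_{m=j}^iO_m\le\sum_{m=j}^iw_m+d_i$. By (4), the same sum is also at most $\Lambda_{j-1}-\Lambda_i$. On the other hand, $D(uc_m)\ge D(uc_i)$ for $m\le i$, so
$$\sum_{m=j}^iN_m(uc_m)\ge\sum_{m=j}^iN_m(uc_i)=\min\{\Lambda_{j-1}-\Lambda_i,\ d_i\}.$$
Hence $\sum_{m=j}^iO_m\le\sum_{m=j}^i(w_m+N_m(uc_m))$. Adding (5) for $i+1$ completes the induction.

Multiply (5) by $c_j-c_{j-1}\ge0$, where $c_0=0$, and sum over $j$. The result follows from Lemma 8(a). □

For $\alpha>1$, algorithm $A_{Avg}$ picks $u$ uniformly from $(0,1/\alpha)$ and runs $A_u$.

**Theorem 11:** For AVG contracts with CIR and every $\alpha>1$, algorithm $A_{Avg}$ satisfies
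$$\mathbb E[ALG]\le\alpha\,OPT+\frac{W}{2(\alpha-1)} .$$
Consequently $R_{Avg}(\rho)\le1+\sqrt{\rho/2}$ for every $\rho>0$.

*Proof:* We take expectations in Lemma 10. First,
$$\mathbb E\Big[\frac u{1-u}\Big]\le\frac{\mathbb E[u]}{1-1/\alpha}=\frac1{2(\alpha-1)} .$$
Next, the intervals $[\Lambda_j,\Lambda_{j-1}]$ have disjoint interiors, so $\sum_jN_j(x)\le D(x)$. Substituting $x=uc_j$ in the $j$-th integral,
$$\alpha\sum_j\int_0^{1/\alpha}c_jN_j(uc_j)\,du\le\alpha\int_0^\infty\sum_jN_j(x)\,dx\le\alpha\,OPT .$$
For the ratio, take $\alpha=1+\sqrt{\rho/2}$ in Lemma 3(b). □

The leading constant cannot be improved.

**Theorem 12:** Fix $a<1/\sqrt2$. For all sufficiently large $\rho$, there are AVG contracts with premium $\rho$, and a billing period $M$, for which no randomized online algorithm is $a\sqrt\rho$-competitive.

*Proof:* We may assume $a>0$. Fix an integer $J$ with $a^2<\frac{J-1}{2J}$. All asymptotic notation refers to $\rho\to\infty$. Put $\alpha=a\sqrt\rho$ and $c=\rho^{-1/4}$, so that $1/\alpha\le c\le1$ for large $\rho$. Choose an integer $N\ge\rho+1$, and let $\eta=1/(N-1)$.

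There are $J+2$ ISPs, with capacities $P_i=N^{i-J-2}$.

- ISP $i\le J$ has price $c_i=i/(J\alpha)$ and no quota.
- ISP $J+1$ has price $c$ and quota $J$.
- ISP $J+2$ has price 1 and quota 1.

Each quota is prepaid at $1/\rho$ times its overage price. Thus $W=1+Jc$ and $F=W/\rho$.

A *block of level $i$* is a demand of $P_i$ for $1/P_i$ consecutive buckets. It has volume 1. Any ISP numbered $i$ or higher can carry it alone, while the ISPs below $i$ can together carry at most $\eta$ of it.

For $1\le l\le J$, let $\sigma_l$ consist of blocks of levels $J,J-1,\dots,l$, followed by $l$ blocks of level $J+1$. Let $\sigma'_l$ be $\sigma_l$ followed by one block of level $J+2$. Take $M$ large enough to hold these sequences, and pad them with zeros.

The $J+1$ blocks of $\sigma_l$ fit in the two quotas, so $OPT(\sigma_l)=0$. Also $OPT(\sigma_l')\le c_l$: send the block of level $l$ to ISP $l$, the last block to ISP $J+2$, and the other $J$ blocks to ISP $J+1$.

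Suppose that some algorithm is $\alpha$-competitive. By Lemma 3(a) we may take it to be deterministic. It satisfies $ALG\le\alpha\,OPT+\Delta$ with $\Delta=\alpha W/\rho$. Note that
$$\Delta=o(1),\qquad\Delta/c=o(1),\qquad\alpha\Delta=a^2+o(1).$$
Let $V_l$ be the volume that it puts on ISPs $1,\dots,J$ during the initial blocks of levels $J,\dots,l$, and let $V_{J+1}=0$. Since the algorithm is online, $V_l$ is the same for $\sigma_1$, $\sigma_l$ and $\sigma_l'$.

On $\sigma_l$ the algorithm pays at most $\Delta$, so ISP $J+1$ carries at most $J+\Delta/c$. ISPs $1,\dots,J$ carry at most $V_l+J\eta$. Therefore ISP $J+2$ carries at least $1-V_l-o(1)$. The last block of $\sigma_l'$ adds at least $1-\eta$ to this, so
$$1-V_l-o(1)\le ALG(\sigma'_l)\le\alpha c_l+\Delta=l/J+o(1).$$
Thus $V_l\ge1-l/J-o(1)$ for every $l$.

Now consider $\sigma_1$. During its block of level $l\le J$, a volume of at least $V_l-V_{l+1}-\eta$ goes to ISPs $l,\dots,J$. These have no quota and have price at least $c_l$. Hence
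$$\alpha\Delta\ge\sum_{l=1}^J\frac lJ\,(V_l-V_{l+1}-\eta)=\frac1J\sum_{l=1}^JV_l-o(1)\ge\frac{J-1}{2J}-o(1).$$
This contradicts the choice of $J$ for large $\rho$. □

### C. Near-Optimal Online Algorithm for AVG and MAX Contracts

We now allow both contract types and any premium. The algorithm buys a random amount of MAX capacity in advance, and adds to it as the offline cost grows.

Let $OPT_t$ be the optimal overage cost of $\langle b_1,\dots,b_t,0,\dots,0\rangle$. It is nondecreasing in $t$, and $OPT_0=0$. Fix $\alpha>1$ and put $K=1+\sqrt\alpha$. Algorithm $A_{Mix}$ picks $z$ uniformly from $[0,W/\alpha]$. In bucket $t$ it does the following:

1) It sets $h_t=\max\{h\le H:\ g(h)\le z+K\cdot OPT_t\}$, and sends $\min\{b_t,h_t\}$ through the MAX ISPs.
2) It passes $(b_t-h_t)^+$ to $A_{Avg}$, which has parameter $\alpha$ and chooses $u$ independently of $z$.

The thresholds are nondecreasing. Moreover $h_t$ is at least the optimal Max-Threshold for the first $t$ buckets, so the traffic in Step 2 is at most $Q_n$.

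**Theorem 13:** For AVG and MAX contracts with CIR and every $\alpha>1$, algorithm $A_{Mix}$ satisfies
$$\mathbb E[ALG]\le(1+\sqrt\alpha)^2\,OPT+\frac W{\alpha-1}.$$
Consequently $R(\rho)\le\big(1+\sqrt{1+\sqrt\rho}\big)^2$ for every $\rho>0$.

*Proof:* The expected MAX cost is at most $W/(2\alpha)+K\cdot OPT$.

To bound the AVG cost, put $t_0=M$. As long as $OPT_{t_i}>0$, let $t_{i+1}$ be the last $t\ge0$ with $K\cdot OPT_t<OPT_{t_i}$. These times decrease strictly and do not depend on $z$ or $u$. They satisfy $OPT_{t_i}\le K^{-i}OPT$, and the last one has $OPT_{t_i}=0$.

By Lemma 1, write $OPT_{t_i}=\mu_i+\nu_i$. Here $\mu_i=g(h_i^*)$ for an optimal Max-Threshold $h_i^*$ of the first $t_i$ buckets, and $\nu_i$ is the optimal AVG cost of the traffic above $h_i^*$ in those buckets.

Fix $z$. This fixes the sequence passed to $A_{Avg}$. Let $I$ be the least index with $\mu_I\le z$, which exists because the last $\mu_i$ is zero. We divide the buckets into ranges.

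- For $t\le t_I$ we have $h_t\ge h_I^*$. Apply Theorem 11 to the sequence passed to $A_{Avg}$, with zeros after $t_I$. The expected AVG cost incurred up to $t_I$ is at most $\alpha\nu_I+W/(2(\alpha-1))$.
- For $i<I$ and $t_{i+1}<t\le t_i$ we have $K\cdot OPT_t\ge OPT_{t_i}\ge\mu_i$, so $h_t\ge h_i^*$. By (3), the AVG cost incurred in bucket $t$ is at most $\ell((b_t-h_i^*)^+)$. By Lemma 2(a), the total over this range is at most $\nu_i+W$.

Every $i<I$ has $z<\mu_i$. So, given $z$, the expected AVG cost is at most
$$\frac W{2(\alpha-1)}+\sum_i\big(\alpha\nu_i+W\cdot\mathbf 1[z<\mu_i]\big).$$
Since $W\Pr[z<\mu_i]\le\alpha\mu_i$, the expectation of the sum is at most
$$\alpha\sum_iOPT_{t_i}\le\frac{\alpha K}{K-1}\,OPT .$$
Finally, $K+\frac{\alpha K}{K-1}=(1+\sqrt\alpha)^2$ and $\frac1{2\alpha}+\frac1{2(\alpha-1)}\le\frac1{\alpha-1}$. For the ratio, take $\alpha=1+\sqrt\rho$ in Lemma 3(b). □

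By Lemma 3(a), the bounds of Theorems 11 and 13 are also attained by deterministic algorithms. Since $R(\rho)\ge R_{Avg}(\rho)$, Theorems 6, 12 and 13 give the following.

**Corollary 14:** $R(\rho)=\Theta(1+\sqrt\rho)$. As $\rho\to\infty$,
$$(1-o(1))\sqrt{\rho/2}\le R(\rho)\le(1+o(1))\sqrt\rho .$$

## IV. Extension to Integral Traffic

In [1], demands, capacities and assignments are whole numbers of bits per second. Our algorithms apply in that setting with a small additive loss. In each bucket, compute the real-valued assignment, and round each entry up or down so that the sum is preserved. This respects integral capacities and changes every entry by less than one unit. The average and the maximum of each ISP's traffic therefore change by less than one unit. The bill rises by at most the monthly overage price of one bit per second at each ISP.

## V. Concluding Remarks

For splittable traffic, the worst-case online cost of commitments is governed by their premium. Small premiums leave the ratio $e/(e-1)$ of [1] unchanged, and large ones raise it to order $\sqrt\rho$.

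Two quantitative questions remain open. The first is the factor $\sqrt2$ in Corollary 14. It arises because $A_{Mix}$ pays separately for AVG allowances and for advance MAX capacity, and one purchase might serve both purposes. The second is the largest $\rho$ for which $R(\rho)=e/(e-1)$. In particular, we know only that $e/(e-1)\le R(1)<1.72$. Our results do not cover 95th-percentile contracts or performance constraints.
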